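# TD(λ) with Clipped Predictions Need Not Converge, and Whether It Does is Undecidable

Claude

*Autonomous unpublished manuscript*

Running head: Clipped TD(λ) Need Not Converge
Keywords: reinforcement learning, temporal differences, stochastic approximation, undecidability

## Abstract

Dayan and Sejnowski (1994) studied linear TD(λ) on an absorbing Markov chain with linearly independent state vectors. They kept the predictions bounded by projecting them orthogonally onto a large hypercube, and concluded that they converge with probability one.

This paper shows that the conclusion holds for all chains and representations only when λ = 1. For each λ < 1 there is an example in which the predictions fail to converge with positive probability, whatever the size of the hypercube, the initial weights and the Robbins-Monro learning rates. For λ = 0, the projection turns the algorithm into a universal computer: with one fixed chain, representation and sequence of learning rates, it is undecidable from the initial weights whether the predictions converge. For a large enough hypercube, convergence does hold for reversible chains, for orthogonal representations, and for any given chain when λ is close enough to 1.

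## 1 Introduction

Temporal difference (TD) methods train each prediction on the predictions that follow it, so they do not in general descend an error surface. Sutton (1988) and Dayan (1992) established convergence of the mean for linear TD(λ) on an absorbing chain whose states have linearly independent vectors. Dayan and Sejnowski (1994) gave one of the first arguments for convergence with probability one. They used the differential equation method of Kushner and Clark (1978), which requires bounded iterates, and obtained these by clipping each prediction to a large interval.

Other proofs took different routes. Jaakkola *et al* (1994) treated look-up tables, and Tsitsiklis and Van Roy (1997) treated linear representations without any projection. More recent work either projects the weights (Bhandari *et al*, 2018) or does not project at all (Wang & Zhang, 2024; Lee & Orabona, 2026). None of these results covers clipped predictions with a general representation.

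Clipping adds a boundary term to the differential equation, which the 1994 argument omits. The familiar danger of such a term is that it creates false rest points (Borkar, 2008). We will see that a maximum principle excludes these. The algorithm therefore has bounded iterates, a stable update matrix and only one possible limit, and the omission looks harmless.

This paper proves that it is not. For every λ < 1 the clipping can sustain an oscillation forever. For λ = 0 it can sustain an arbitrary computation, so that no computable test can tell which initial weights lead to convergence. Both results come from a method for embedding other dynamical systems in TD learning. We also prove three cases in which the original conclusion is right.

The closest undecidability results concern saturated linear maps (Siegelmann & Sontag, 1995; Blondel *et al*, 2001), motion with oblique reflection (Gamarnik & Katz, 2010) and replicator dynamics (Andrade *et al*, 2023). Our setting offers less freedom. The steps tend to zero, the reflection is orthogonal, and the dynamics are otherwise linear and stable, with the special form that TD(λ) dictates. Storing memory in small real numbers is standard in that literature, and the alternation of two clocked registers follows Branicky (1995).

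## 2 Definition of Clipped TD(λ)

Consider an absorbing Markov chain with non-terminal states $1,\dots,c$, all accessible from the starting distribution $\mu$. Let $Q$ be the transition matrix among them. Terminal state $j$ pays a return with mean $v_j$ and finite variance. Write:

- $h_i=\sum_j s_{ij}v_j$, where $s_{ij}$ is the probability of moving from $i$ to terminal state $j$;
- $e^*=(I-Q)^{-1}h$ for the correct predictions, and $v_{\max}=\max_j|v_j|$;
- $D$ for the diagonal matrix of expected visits $\mu^T(I-Q)^{-1}$;
- $X$ for the matrix whose columns are the linearly independent state vectors $x_i$.

Put $K=X^TX$. Every symmetric positive definite $K$ arises in this way.

The predictions are $z=X^Tw$. After the $n$th sequence $i_1,\dots,i_m$, TD(λ) adds

$$\alpha_n\sum_{t=1}^m\big[z(i_{t+1})-z(i_t)\big]\sum_{k=1}^t\lambda^{t-k}x_{i_k}$$

to $w$, where $z(i_{m+1})$ is the observed return. The learning rates are deterministic, with

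$$\alpha_n>0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty. \tag{1}$$

Dayan and Sejnowski then apply the map $\Pi$ that clips each prediction to $[-\mathcal B,\mathcal B]$, where $\mathcal B>0$. Their algorithm is thus

$$z_n=\Pi\big[z_{n-1}-\alpha_nKA(z_{n-1}-e^*)+\alpha_n\xi_n\big], \tag{2}$$

$$A=D(I-Q_\lambda),\qquad Q_\lambda=(1-\lambda)Q(I-\lambda Q)^{-1},$$

where the $\xi_n$ are martingale differences with bounded conditional variance.

Call a matrix $G$, symmetric or not, *positive definite* if $u^TGu>0$ for $u\ne0$. Call it *stable* if its eigenvalues have positive real parts. The matrix $A$ is positive definite, because $Q_\lambda$ is absorbing and the row and column sums of $A$ are non-negative. Hence $KA$ is stable.

The first theorem describes what survives of the 1994 result.

> **Theorem C** Let $\mathcal B\ge v_{\max}$ and assume (1).
>
> **a)** With probability 1, if $z_n$ converges then its limit is $e^*$.
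>
> **b)** $z_n\to e^*$ with probability 1 if λ = 1, if the chain is reversible (*ie* $DQ$ is symmetric), or if the $x_i$ are orthogonal.
>
> **c)** Each chain has a $\lambda_0<1$ such that, if $\lambda\ge\lambda_0$ and $\mathcal B\ge2v_{\max}$, then $z_n\to e^*$ with probability 1 for every linearly independent representation.

The other two are the main results.

> **Theorem N** For every $0\le\lambda<1$ there are an absorbing chain with standard normal returns, so that $e^*=0$, a linearly independent representation and a state $i$ with the following property. For every $\mathcal B>0$, every $w_0$ and all learning rates satisfying (1), there is positive probability that $z_n$ does not converge and that $z_n(i)\ge\mathcal B/2$ for all large $n$.

In particular, averaging the iterates does not remove the error.

A *line* is a chain that always visits $1,2,\dots,c$ in order and then returns 0. On a line, $D=I$, $e^*=0$ and there is no noise.

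> **Theorem U** Take λ = 0, $\mathcal B=1$ and $\alpha_n=1/(n+1)$. For every recursively enumerable set $S$ of non-negative integers, there are a line, a linearly independent representation and vectors $w',w''$, all with computable real entries, such that the predictions started from
> $$w_0=w'+64^{-k}w''$$
> converge to $e^*$ if $k\in S$, and do not converge if $k\notin S$.

Taking $S$ to be the halting set makes convergence undecidable. Section 3 proves Theorem C, section 4 develops the embedding, and sections 5 and 6 apply it.

## 3 Convergence Proof

The vector $z-D^{-1}A(z-e^*)$ equals $Q_\lambda z+(I-\lambda Q)^{-1}h$. Each of its components is a convex combination of components of $z$ and of the $v_j$. So, for $z$ in the hypercube,

$$z(i)=\pm\mathcal B\quad\Longrightarrow\quad\pm[A(z-e^*)]_i\ge0. \tag{3}$$

This is the maximum principle. Let $k_n$ be the vector that $\Pi$ subtracts in (2). Its $i$th component vanishes unless $z_n(i)=\pm\mathcal B$, and then has the same sign.

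For (a), note that $\sum\alpha_n\xi_n$ converges with probability 1. Suppose that it does, that $z_n\to z$, and that $g=A(z-e^*)\ne0$. Eventually clipping occurs only on faces containing $z$, so (3) gives $g^Tk_n\ge0$. Then

$$g^T(z_n-z_{n-1})\le-\alpha_n\big(g^TKg-o(1)\big)+\alpha_ng^T\xi_n .$$

Summing gives $g^Tz_n\to-\infty$, a contradiction.

For (b) and (c) we use a quadratic Lyapunov function adapted to the hypercube, as did Liu and Michel (1992). Suppose $P$ is symmetric and positive definite, $PKA$ is positive definite, and (3) holds with $P$ in place of $A$. Put $V(z)=(z-e^*)^TP(z-e^*)$. Then

$$V(z_n+k_n)=V(z_n)+2k_n^TP(z_n-e^*)+k_n^TPk_n\ge V(z_n),$$

so for positive constants $c_1,c_2$,

$$\mathcal E[V(z_n)\mid\text{past}]\le(1-c_1\alpha_n)V(z_{n-1})+c_2\alpha_n^2 .$$

Hence $V(z_n)+c_1\sum_{j\le n}\alpha_jV(z_{j-1})+c_2\sum_{j>n}\alpha_j^2$ is a non-negative supermartingale. It converges, and (1) forces $V(z_n)\to0$.

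If the $x_i$ are orthogonal, take $P=K^{-1}$, which is diagonal. If λ = 1 or the chain is reversible, then $A$ is symmetric and we take $P=A$ (compare Ollivier, 2018). This proves (b).

For (c), write $D^{1/2}KD^{1/2}=O\Lambda O^T$, with $O$ orthogonal and the diagonal of $\Lambda$ non-increasing. Put $\hat A=O^TD^{-1/2}AD^{-1/2}O$. As $\lambda\to1$, $\hat A\to I$ uniformly in $O$. So $\hat A^T=L\Delta U$, with $L$ unit lower triangular, $\Delta$ diagonal and $U$ unit upper triangular, all tending uniformly to $I$. Set

$$R=U^{-1}L^T,\qquad P=D^{1/2}O\,L\Delta L^T\,O^TD^{1/2}.$$

Since $L\Delta L^T=\hat A^TR$, the matrix $PKA$ is congruent to $\hat A^TR\Lambda\hat A$, and so to $\Lambda^{-1/2}R\Lambda^{1/2}$. This last matrix is unit upper triangular, with entries no larger in modulus than those of $R$. It is therefore positive definite for λ near 1, whatever $K$ is.

Also $P\to D$ uniformly in $K$. On the face $z(i)=\pm\mathcal B$ we have $\pm(z-e^*)_i\ge\mathcal B/2$, while $\|z-e^*\|_\infty\le3\mathcal B/2$. So $P$ satisfies (3) for λ near 1. ∎

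## 4 Embedding Other Systems in TD(λ)

A *clipped system* consists of matrices $H,C,E$ with $CE=I$. The components of $C\zeta$ are its *outputs*. Its flow is

$$\dot\zeta=-H\zeta-E\nu,\qquad C\zeta\le\mathbf 1, \tag{4}$$

where each *force* $\nu_i$ is non-negative and vanishes unless output $i$ equals 1. Its iteration is

$$\tilde\zeta_n=\zeta_{n-1}-\alpha_nH\zeta_{n-1},\qquad \alpha_n\nu_n=[C\tilde\zeta_n-\mathbf 1]_+,\qquad \zeta_n=\tilde\zeta_n-\alpha_nE\nu_n. \tag{5}$$

In both cases $|\nu|\le|CH\zeta|$. Write $t_n=\alpha_1+\dots+\alpha_n$. The following estimate is standard.

> **Lemma 1** The flow exists and is unique. Suppose disturbances $u_n$ are added to $\tilde\zeta_n$. On bounded time intervals, and for bounded starting points,
> $$|\zeta_n-\zeta(t_n)|=O\Big(|\zeta_0-\zeta(0)|+\max_{j\le n}\alpha_j+\max_{j\le n}|u_1+\dots+u_j|\Big).$$
> The corresponding bound holds between a flow and a disturbed flow.

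*Proof.* Use a basis made of the columns of $E$ and a basis of $\ker C$. In both (4) and (5), each output equals $f(t)-\sup_{t'\le t}[f(t')-1]_+$, where $f$ is its initial value plus its accumulated drift and disturbance. This map is Lipschitz in the supremum norm, and the other coordinates are unconstrained. Picard iteration and Gronwall's inequality give the claims. ∎

Call a periodic orbit *attracting* if a small initial error produces a phase shift of the same order, together with a remainder of the same order that decays exponentially. Apply Lemma 1 on successive intervals long enough to halve the distance to the orbit. This gives two consequences.

- An orbit remains attracting when we add variables that decay exponentially and disturb it, or stable linear filters driven by its forces.
- The orbit *traps* the iteration. Given a neighbourhood, there are $T,\eta>0$ such that neither $\zeta_n$ nor $\tilde\zeta_n$ leaves it, provided $\zeta_0$ is within $\eta$ of the orbit, all $\alpha_n\le\eta$, and the disturbances over any time interval of length at most $T$ have a sum of norm at most $\eta$.

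Now let $P$ be symmetric and positive definite, with $G=PH$ positive definite. Call $\zeta$ *good* if all its outputs lie in $(-1,1]$ and

$$(C\zeta)_i=1\quad\Longrightarrow\quad(E^TG\zeta)_i>0\ \text{ and }\ (E^TG^T\zeta)_i>0. \tag{6}$$

We will make each output the prediction at one state of a line. The two inequalities will keep the predictions at its two neighbours away from the bound.

For a finite sequence $\phi$ of row vectors, continued by zeros, put

$$\Phi(\phi)=\sum_t\phi_t^T(\phi_t-\phi_{t+1}).$$

Its quadratic form at $\zeta$ is half the sum of the squared increments of $\phi_t\zeta$.

> **Lemma 2** Let $0\le\lambda<1$, and let $\mathcal K$ be a compact set of good points. The system can be extended to a clipped system $(H',C',E')$ in variables $\zeta'=(\zeta,r)$, with the same outputs and the same dynamics for $\zeta$. Here $H'=P'^{-1}G'$, with $P',G'$ positive definite and $P'$ symmetric. There are a closed ball $\mathcal R$ about 0 and a finite sequence $\phi$ such that:
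>
> 1. $r$ is a stable linear filter of the forces. It cannot leave $\mathcal R$ while $\zeta\in\mathcal K$, either in the flow or in the iteration with small enough rates.
> 2. Each row of $C'$ occurs exactly once in $\phi$. Every other term is *idle*, meaning that $\phi_tE'=0$ and $|\phi_t\zeta'|<1$ on $\mathcal K\times\mathcal R$.
> 3. If $\phi^\circ$ is the subsequence of idle terms, then
> $$\Psi(\phi):=\Phi(\phi)+\frac{\lambda}{1-\lambda}\Phi(\phi^\circ)=G'.$$

*Proof.* Put $G_0=E^TGE$. For a small $\theta>0$ and a large $\beta\ge2\|G_0\|$, define

$$C'=(C\ \ 0),\quad E'=\begin{pmatrix}E\\I\end{pmatrix},\quad P'=\frac1\beta\begin{pmatrix}P&0\\0&\theta I\end{pmatrix},\quad G'=\frac1\beta\begin{pmatrix}G&0\\0&\beta I-G_0\end{pmatrix}.$$

Then $\dot r=-(\beta I-G_0)r/\theta-\nu$. Let $\nu_{\max}$ bound the forces on $\mathcal K$. The ball $\mathcal R$ of radius $2\theta\nu_{\max}/\beta$ is invariant for the flow, and for the iteration when $\alpha_n\le\theta/\beta$. This proves item 1.

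We have $E'^TG'E'=I$. So the matrices

$$Y^+=C'-E'^TG',\qquad Y^-=C'-E'^TG'^T$$

satisfy $Y^\pm E'=0$. Moreover,

$$Y^+\zeta'=C\zeta-\beta^{-1}\big[E^TG\zeta+(\beta I-G_0)r\big],$$

and $|(\beta I-G_0)r|\le3\theta\nu_{\max}$ on $\mathcal R$. The same holds for $Y^-$ with $G$ and $G_0$ transposed.

By compactness there is an $\eta>0$ such that, on $\mathcal K$, all outputs are at least $-1+\eta$, and both quantities in (6) are at least $\eta$ whenever output $i$ is at least $1-\eta$. Choose $\theta$ with $3\theta\nu_{\max}<\eta$. For large $\beta$, all rows of $Y^\pm$ are then idle.

We build $\phi$ from loops that start and end at 0. Both $\Phi$ and $\Psi$ add when loops are concatenated. For each output $i$, take a loop that rises from 0 to $Y_i^-$ in $m$ equal steps, moves to $C'_i$, moves to $Y_i^+$, and returns to 0 in $m$ equal steps. Let $G_1$ be the total value of $\Psi$ on these loops. Only the terms $C'_i$ fail to annihilate $E'$, so

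$$E'^TG_1=C'-Y^+=E'^TG',\qquad E'^TG_1^T=C'-Y^-=E'^TG'^T.$$

Thus $G_2=G'-G_1$ is a bilinear form on the quotient by the range of $E'$. Every class in that quotient has a unique representative with $r=0$. Counting squared increments there gives

$$\zeta'^TG_2\zeta'\ge\beta^{-1}\zeta^TG\zeta-O(\beta^{-2}+m^{-1})|\zeta|^2,$$

with a constant independent of $\beta$ and $m$. So $G_2$ is positive definite on the quotient if we take first $\beta$ and then $m$ large.

It remains to find idle loops with $\Phi=(1-\lambda)G_2$. Let $f,g$ be rows that annihilate $E'$. The triangle $0,f,g,0$ has antisymmetric part $(g^Tf-f^Tg)/2$, so finitely many triangles supply the required antisymmetric part. Subdividing their edges preserves that part and makes their symmetric part as small as we wish. The symmetric remainder is then positive definite on the quotient. It is therefore a sum of terms $f^Tf$, each supplied by a loop $0,f,0$.

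Finally, replace each of these new loops by $j^2$ copies scaled by $1/j$. This preserves $\Phi$, and makes every term idle when $j$ is large. ∎

Let $W$ have rows $\phi_t$. It is injective, since $G'$ is non-singular. For any positive definite $A$, let $Z$ be the orthogonal projector onto the orthogonal complement of the range of $AW$, and choose

$$K=WP'^{-1}W^T+Z,\qquad\text{so that}\qquad KAW=W\,P'^{-1}W^TAW. \tag{7}$$

This $K$ is symmetric and positive definite. Indeed, if $u^TKu=0$, then $u=AWv$ for some $v$ and $W^TAWv=0$, which forces $v=0$.

For λ = 0 on a line, $W^TAW=\Phi(\phi)=G'$, and so $KAW=WH'$. An idle term takes the same value at $\tilde\zeta'_n$ as at $\zeta'_n$. So, as long as $\zeta'_n\in\mathcal K\times\mathcal R$, only the outputs are clipped, and only from above. By induction, (2) with $\mathcal B=1$ and $z_0=W\zeta_0'$ gives exactly

$$z_n=W\zeta'_n. \tag{8}$$

## 5 Proof of Non-convergence

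A *circuit* is an affine system

$$\dot s=Ms+b+\rho$$

in which certain components, the *tanks*, are kept non-negative. The force $\rho_i\ge0$ acts only on an empty tank, and $(Ms+b)_i$ is that tank's *inflow*. The matrix $M$ need not be stable. Lemma 1 applies to circuits with the same proof.

The following circuit, which we call the *clock*, will provide the inequalities (6).

> **Lemma 3** There are a circuit with one tank $s_o$, and a filter $\dot p=-Np-g\rho_o$ with $N$ positive definite, that together have an attracting periodic orbit. On the orbit, $\rho_o$ has positive mean, and
> $$s_o=0\quad\Longrightarrow\quad g^TNp>0\ \text{ and }\ g^TN^Tp>0. \tag{9}$$

*Proof.* Let a complex variable obey $\dot\psi=(\chi+\mathrm i)\psi$ for a small $\chi>0$, and make $s_o=1-\operatorname{Re}\psi$ a tank. Starting at $1+\mathrm i\chi$, the trajectory makes nearly one turn and meets the line $\operatorname{Re}\psi=1$ transversally. It slides along this line for a time $O(\sqrt\chi)$, with force $\rho_o=\chi-\operatorname{Im}\psi$, and leaves at $1+\mathrm i\chi$. Nearby trajectories leave at the same point, so the orbit is attracting.

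Fix $\chi$ so that the contact interval is shorter than a quarter of the period $T$. Put $\Omega=2\pi/T$, and let $\bar\rho>0$ be the mean force. The filter is the direct sum of two parts.

The first has complex $p$, with $g=1$ and $N$ equal to multiplication by $\eta^2+\mathrm i(\Omega-\eta)$. If $\hat\rho_j$ are the Fourier coefficients of $\rho_o$, its periodic solution is

$$p(t)=-\sum_j\frac{\hat\rho_je^{\mathrm ij\Omega t}}{N+\mathrm ij\Omega}.$$

As $\eta\downarrow0$, the terms with $j\ne-1$ have a uniformly bounded sum, by the Cauchy-Schwarz inequality. Hence, uniformly in $t$,

$$\eta\,g^TNp(t)\to\frac\Omega T\int_0^T\rho_o(t')\cos\Omega(t'-t)\,dt'.$$

The limit is positive on the contact interval. Fix $\eta$ so that the first inequality in (9) holds for this part.

The second part has

$$N=\chi'\begin{pmatrix}1&-u\\u&u^2\end{pmatrix},\qquad g=\theta\begin{pmatrix}1\\1\end{pmatrix},$$

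with $\chi',u,\theta>0$. As $\chi'\to0$, only the constant Fourier term of $Np$ survives, so $Np\to-g\bar\rho$ uniformly. Direct calculation gives

$$g^TNp\to-2\theta^2\bar\rho,\qquad g^TN^Tp\to(u-u^{-1})\theta^2\bar\rho.$$

Choose $\theta$ small enough to preserve the first inequality for the sum of the two parts. Then choose $u$ large enough to secure the second, and finally $\chi'$ small. ∎

Now take any circuit that contains the clock as an independent part. It may also have a distinguished *stop tank*; if not, put $\rho_{\rm stop}=0$. We turn it into the following clipped system, where $\sigma$ is $0$ or $1/4$:

$$
\begin{aligned}
\dot a_1&=(1+\sigma)a_1-a_2-\kappa-\nu_1, &\dot a_2&=4a_1-3a_2-\nu_2,\\
\dot\ell&=a_1-\ell, &\dot\kappa&=-\kappa+\rho_{\rm stop},\\
\dot s&=Ms+s'+\ell b+\rho, &\dot s'&=-(M+I)^2s-(M+2I)s'-L\ell\mathbf 1+\rho',\\
\dot p&=-Np-g\rho_o, &\dot q&=-q-\rho_o+\delta\textstyle\sum_{i\ne o}\nu_i.
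\end{aligned}\tag{10}
$$

All components of $s'$ are tanks. The outputs are $a_1$, $a_2$ and, for each tank, $\ell$ minus $\varepsilon$ times its content. The force $\nu_i$ on a tank's output is $\varepsilon$ times the force on the tank. These conventions give $CE=I$, and put the floor of every tank at $-(1-\ell)/\varepsilon$.

The matrix $H$ of (10) is stable. Without the forces, the equations are block triangular. The drift matrix of $(a_1,a_2)$ has trace $\sigma-2<0$ and determinant $1-3\sigma>0$. The drift matrix of $(s,s')$ is $-I$ plus a matrix whose square is zero.

The forces nevertheless allow the circuit to keep running. Suppose $a_1=a_2=\ell=1$, $\kappa=0$ and $s'=0$. These values persist as long as $\rho_{\rm stop}=0$ and $\|(M+I)^2s\|_\infty<L$. During that time $s$ follows the original circuit exactly, in both the flow and the iteration.

> **Lemma 4** Let $\mathcal K$ be a compact set of states of (10) on which:
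>
> 1. all outputs lie in $(-1,1]$;
> 2. both inequalities in (9) hold whenever output $o$ equals 1;
> 3. $q<0$ whenever any output equals 1.
>
> Then $\mathcal K$ consists of good points for a suitable $P$.

*Proof.* Let $H_0$ be the block of $H$ for the variables other than $p,q$. By Lyapunov's theorem, some symmetric positive definite $P_0$ makes $P_0H_0$ positive definite. Take $P=\operatorname{diag}(\varepsilon_1P_0,I,\varepsilon_2)$.

For $i\ne o$, both quantities in (6) equal $-\varepsilon_2\delta q+O(\varepsilon_1)$. For $i=o$, they equal the quantities in (9) divided by $\varepsilon$, plus $O(\varepsilon_1+\varepsilon_2)$. Choose first $\varepsilon_2$ and then $\varepsilon_1$ small. ∎

*Proof of Theorem N.* Use (10) with the clock as the whole circuit, $\sigma=1/4$ and $L$ large. It has a periodic orbit with $a_1=a_2=\ell=1$ and $\kappa=0$, $s'=0$. The forces on $a_1,a_2,s'$ are strictly positive there. So on nearby trajectories these variables reach their bounds and stay there, while $\kappa$ and $1-\ell$ decay exponentially. The orbit is therefore attracting.

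For $\delta=0$ the periodic value of $q$ is strictly negative. So the orbit satisfies Lemma 4 for small positive $\varepsilon$ and then small positive $\delta$. Apply Lemma 2. The extended system has an attracting orbit in $\mathcal K\times\mathcal R$. Choose a bounded neighbourhood of it in which the idle terms have modulus below 1, the outputs exceed $-1$, and $a_1>1/2$. Take $T,\eta$ from the trapping property.

*The chain.* Repeat each idle term of $\phi$ a total of $j$ times in succession. Let $W$ have the resulting rows, and let $A$ belong to the line of that length. On a line, $Q_\lambda$ moves $m$ places with weight $(1-\lambda)\lambda^{m-1}$. As $j\to\infty$, the total weight leaving a block of repeats tends to $1/(1-\lambda)$. If an output follows the block, weight 1 lands on it and weight $\lambda/(1-\lambda)$ passes to the next block. Therefore

$$W^TAW\to\Psi(\phi)=G'.$$

Fix $j$ so large that replacing $H'$ by $P'^{-1}W^TAW$ creates a disturbance smaller than $\eta/3$ over time $T$ in our neighbourhood.

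Now let the chain start at a uniformly chosen state with probability $\vartheta$, and terminate early from each state with probability $\vartheta$. Give it standard normal returns. For small $\vartheta>0$ the bound on the disturbance still holds. Define $K$ by (7), using this chain's $A$. None of these choices depends on $\mathcal B$, $w_0$ or the learning rates.

*Remaining near the orbit.* The columns of $WE'$ are the coordinate vectors of the output states. So the range of $W$ has a complement consisting of vectors that vanish at those states. Write $z_n/\mathcal B=W\zeta'_n+u_n$, with $u_n$ in this complement.

While only outputs are clipped, and only from above, clipping does not affect $u_n$. By (7), $u_n$ then obeys a noisy linear recursion whose matrix is a quotient of $KA$, and so is stable. Meanwhile $\zeta'_n$ obeys the clipped iteration, disturbed by the change of matrix, by $u_n$ and by the noise.

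Suppose that at some time $z_n/\mathcal B$ is within $\eta'$ of the image of the orbit under $W$. Suppose too that the later learning rates and the later partial sums of $\sum\alpha_n\xi_n/\mathcal B$ are at most $\eta'$ in size. Stability keeps $u_n=O(\eta')$. For small $\eta'$, the trapping property then keeps $\zeta_n'$ in our neighbourhood forever. By (1) and Kolmogorov's inequality, these conditions on the future hold with conditional probability at least $1/2$ at all sufficiently late times.

*Reaching the orbit.* A sequence consisting only of state $i$ has positive probability. Before clipping, it moves $z$ by a multiple of the $i$th column of $K$, and that multiple has a density that is positive everywhere. The columns form a basis, so any two interior points of the hypercube are joined by finitely many such moves within the interior.

From a boundary point $z$, use small moves whose sum is a small negative multiple of $z$. Clipping only moves boundary coordinates further inwards, so the result is an interior point. By continuity, every non-empty relatively open subset of the hypercube is reached with positive probability, from any point and after any time.

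Hence, with positive probability, the prediction at the state carrying $a_1$ eventually stays above $\mathcal B/2$. By Theorem C(a), $z_n$ almost surely does not converge on that event. ∎

## 6 Proof of Undecidability

We build a circuit that runs a counter machine, and use the stop tank to make (10) decay to zero when the machine halts.

A counter machine has finitely many non-negative integer counters and finitely many instructions. An instruction increments a counter and jumps; or branches on whether a counter is zero, decrementing it if not; or halts. For every recursively enumerable $S$, some such machine, started with $k$ in its first counter and zero in the others, halts exactly when $k\in S$ (Minsky, 1967).

**Encoding.** The circuit executes one instruction per unit time. The input is a variable $\iota$ with $\dot\iota=(\log64)\iota$ and $\iota(0)=64^{-k}$, where $1-\iota$ is a tank. Thus $\iota$ reaches 1 at time $k$ and stays there. We start all counters at zero, and prefix an instruction that increments the first counter and repeats until $\iota$ is near 1.

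A non-negative vector $y$ has one coordinate for each instruction and each counter. It is *valid* for a configuration if:

- the current instruction's coordinate is within $1/8$ of 1;
- the other instruction coordinates are at most $1/8$;
- a counter with value $m$ has its coordinate in $4^{-m}[7/8,9/8]$.

A *branch* is an instruction together with an outcome of its test, if it has one. It acts on $y$ by setting the instruction coordinates to 0 or 1, and multiplying each counter coordinate by $1/4$, 1 or 4. This map is affine with non-negative coefficients.

Each branch has at most two *vetoes*, of the form $\pm4(1-2y_j)$ or $\pm4(1-2\iota)$. They check its instruction and its test. If $y$ is valid and $\iota\notin(1/4,7/8)$, all vetoes of the correct branch are at most $-1$, and every other branch has a veto of at least 1. Write $F(y)$ for the result of the correct branch.

**Pulses.** Two further variables form a *timer*, rotating with period 1 and amplitude $\varrho$. Divide its period into windows $0,\dots,5$ of length $1/6$, centred at $0,1/6,\dots,5/6$. A *pulse* in window $j$ with *control* $u$ is a tank with inflow

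$$u(t)-R\big[1-\varrho\cos2\pi(t-j/6)\big].$$

Suppose $|u|\le U$ and $|\varrho-1|\le1/(2R)$. The inflow can be positive only within $O(R^{-1/2})$ of the centre of the window. So, for $R$ large in terms of $U$:

- outside its window, the tank is empty and its inflow is at most $-1$;
- if $u\le-1$ throughout the window, its inflow there is at most $-1/2$;
- if $u\ge1$ throughout the window, it *fires*, meaning that the integral of its content exceeds a fixed positive constant.

Pulses with control 1 are exact translates of one another. A pulse *drains* another tank when a fixed multiple of its content is subtracted from that tank's inflow. Choose the multiple so that a firing pulse subtracts at least $4U$ in total.

**Latches.** A *latch* is a pair of tanks $s^+\ge s^-$ with a common input $u\ge0$ added to their inflows. Its *reading* is $6(s^+-s^-)$. A pulse with control 1 drains both tanks in one window, and another drains only $s^-$ in the next window.

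Suppose $u\le U$ is constant during these two windows, and the contents are at most $3U$ when they begin. Both tanks empty in the first window. They therefore end it with the same content, which is at most $u/6$ and does not depend on their earlier contents. In the second window, $s^-$ receives the same inflow again and ends with that same content, while $s^+$ gains $u/6$. The reading is now exactly $u$.

The reading does not increase in the first window, and lies in $[0,2u]$ in the second. Afterwards it stays constant until the next drain, however the non-negative input varies. A further firing pulse that drains both tanks resets it to zero.

**The machine.** We use two banks of latches. The readings of the second bank are $y$.

The first bank has a latch for each branch and each coordinate of $y$. Its input is that coordinate of the branch's affine map. It is written in windows 1 and 2. In window 3, both its tanks are drained by pulses whose controls are the branch's vetoes.

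The second bank is written in windows 4 and 5. Its inputs are the sums, over branches, of the first bank's readings.

The stop tank starts at 1. It is drained by a pulse in window 3 with control $4(2y_{\rm halt}-1)$.

Let $U\ge1$ bound all inputs and controls when the readings of the two banks lie in $[0,16]$ and $[0,4]$ respectively, and $\iota\in[0,1]$. Call a state of the machine *ready* if:

- the timer is within time $1/100$ of the centre of window 0, and $|\varrho-1|\le1/(2R)$;
- the pulses are empty and the stop tank holds 1;
- every latch has $0\le s^-\le s^+\le2U$, and the first bank's readings are at most 16;
- $y$ is valid, and $\iota\in[0,1/56]\cup[7/8,1]$.

From a ready state, $y$ is constant and $\iota$ avoids $(1/4,7/8)$ until window 3 ends. So only the correct branch survives the vetoes, and the second bank copies its result. Unless the instruction is a halt, one unit of time therefore replaces $y$ by $F(y)$. It leaves the first bank's readings at most 8 and all latch contents at most $U$.

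Our circuit is this machine together with the clock. Insert it in (10) with $\sigma=0$. Take $L$ larger than $1+\|(M+I)^2s\|_\infty$ on the bounded set of trajectories just described.

**Discretisation.** Run the iteration with $\alpha_n=\gamma/(n+1)$, for small $\gamma$. Start with $a_1=a_2=\ell=1$, $\kappa=0$ and $s'=0$. Put the machine in a ready state with $\varrho=1$, phase zero and the exact initial $y$. Only $\iota$ depends on $k$.

Since $t_n\le\gamma\log(n+1)$, all rates after time $j$ are at most $\gamma e^{-j/\gamma}\le\gamma8^{-j}$. Since $\sum\alpha_n^2\le\gamma^2$, the timer's phase and amplitude, and $\log\iota$, stay within $O(\gamma^2)$ of their ideal values for as long as the circuit runs.

We claim that, until the machine halts, the first iterate at or after each integer time $j$ is ready and encodes the right configuration. Suppose this holds at $j$, and compare the next period with the flow started from that iterate. By Lemma 1 they differ by $O(\gamma8^{-j})$, uniformly in $j$ and $k$.

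The pulses are exactly empty by the middle of window 0, since their inflows are strictly negative there. The halting pulse stays exactly empty, since its inflow is always strictly negative. The iteration preserves $s^+\ge s^-$, and the bounds on the latches hold with room to spare. Finally,

$$y^{(j+1)}=F(y^{(j)})+O(\gamma8^{-j}).$$

The map $F$ resets errors in the instruction coordinates and preserves relative errors in the counter coordinates. No counter exceeds $j+1$ at this stage. So the total relative error is at most

$$O\Big(\gamma\sum_j4^{j+1}8^{-j}\Big)=O(\gamma),$$

which is below $1/8$ for small $\gamma$. This proves the claim.

Split $q=q^o+\delta q'$, where $\dot q^o=-q^o-\rho_o$ and $q'$ starts at zero. By Lemma 3, the periodic orbit of the clock, $p$ and $q^o$ has a neighbourhood $\mathcal V$ and a constant $\eta_0>0$ with two properties. In $\mathcal V$ we have $q^o\le-\eta_0$, and $s_o\le\eta_0$ implies that both quantities in (9) are at least $\eta_0$. Start these variables close to their orbit. By the trapping property, they stay well inside $\mathcal V$ while the circuit runs.

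If $k\notin S$, the circuit runs forever, and $a_1=1$ at every step.

**Halting.** Consider the flow of (10) from a ready state whose instruction is a halt. Reset time to 0 when the stop tank empties. This happens strictly inside the interval on which the halting pulse is positive. By compactness, the stop tank's inflow is then at most $-2c_0$, for a constant $c_0>0$ common to all such states.

Put $f=(1-\ell)/\varepsilon$, so that the floors are at $-f$. While $a_1>3/4$ we have $a_2=1$ and $\dot a_1=a_1-1-\kappa$, with $\kappa\ge0$. Thus $a_1$ and $\ell$ do not increase, and the floors do not rise. The force on each tank is consequently no larger than the modulus of its inflow.

Gronwall's inequality now gives constants $\tau_0\le1$ and $R_1$, independent of $\varepsilon$, with the following properties on $[0,\tau_0]$. The variables $s,s'$ and the forces on the tanks are bounded by $R_1$. We have $a_1>3/4$. The stop tank's inflow is at most $-c_0$.

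Choose $R_2$ so that $R_2-1$ bounds $(s,s')$ for all time under their stable, force-free equations, from any start bounded by $R_1$ and with any input $|\ell|\le1$. We claim that, for any fixed $0<\tau\le\tau_0$ and all small enough $\varepsilon$,

$$f(\tau)>R_2. \tag{11}$$

On $[0,\tau_0]$, the function $1-\ell$ is the convolution of $\rho_{\rm stop}$ with $e^{-t}*e^{t}*e^{-t}$. This kernel lies between $t^2/6$ and $2t^2$. Put $J=\int_0^{\tau/2}\rho_{\rm stop}\,dt$. If (11) fails, then $J\le24\varepsilon R_2/\tau^2$.

For $t\le\tau/2$, the stop tank holds at most $J-c_0t$, and its floor is at least $-2t^2J/\varepsilon$. Hence

$$c_0t\le24R_2\tau^{-2}(\varepsilon+2t^2).$$

This is false at $t=\sqrt\varepsilon$ for small $\varepsilon$, which proves (11).

After time $\tau$, no tank touches its floor as long as $f>R_2$ and $|\ell|\le1$. Meanwhile $\kappa$ decays from a value of at most $R_1\tau$. The gap $1-a_1$ is at least $\varepsilon R_2$ and grows exponentially, so $a_1$ reaches $3/4$ within a time depending only on our constants. From that moment, if $\kappa$ were zero, we would have

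$$a_1=(3/4+t/2)e^{-t},\qquad a_2=(1+t)e^{-t},$$

with $t$ now measured from that moment. The true solution differs from this by $O(\tau)$, by Lemma 1 for the first unit of time and by stability afterwards. For small $\tau$, then, $a_1$ stays in $(-0.1,0.8)$, and so does $a_2$ after one unit of time.

Choose $\varepsilon$ so that also $\varepsilon R_2<0.1$. Since $\dot\ell=a_1-\ell$, we get $-0.1\le\ell\le\max\{\ell(\tau),0.8\}$ from time $\tau$ onwards. So the conditions $f>R_2$ and $|\ell|\le1$ never fail, and all tank outputs stay in $[-0.2,1-\varepsilon]$.

Thus, within a time independent of $k$, every output moves permanently a fixed distance below 1. The system is then linear and stable, and tends to zero. By Lemma 1 up to that time, and by stability afterwards, the iterates stay within $O(\gamma)$ of this flow and also tend to zero.

**Embedding.** It remains to check Lemma 4, uniformly over $k$ and small $\gamma$. All the runs are uniformly bounded, and their outputs exceed $-1/2$ if $\varepsilon$ is small.

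Output $o$ can be close to 1 only before time $\tau$ of the halting phase. The clock, $p$ and $q^o$ move by $O(\tau)$ during $[0,\tau]$, independently of $\varepsilon$. So, if $\tau$ was chosen small, they are still in $\mathcal V$. This gives condition 2 with a uniform margin.

The other outputs can be close to 1 for only a bounded time longer. Since $\rho_o\ge0$, the variable $q^o$ stays below a negative constant during that time. Also $q'$ is bounded, and $\delta$ affects no variable but $q$. A small $\delta$ therefore gives condition 3 with a uniform margin.

Lemmas 4 and 2 now apply to the closure of the set of all these iterates. Start $r$ at zero, and fix $\gamma$ small enough for Lemma 2. By (8), clipped TD(0) on a line reproduces every run exactly. Replacing $K$ by $\gamma K$ changes the learning rates to $1/(n+1)$. Take $X=K^{1/2}$. The initial weights are then an affine function of $64^{-k}$.

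If $k\in S$, then $\zeta_n\to0$ and the forces eventually vanish. So $r_n\to0$ and $z_n\to0=e^*$. If $k\notin S$, one prediction always equals 1, and Theorem C(a) shows that $z_n$ does not converge.

The adjustable parameters, including the filter coefficients and the initial state of the clock and its filters, are subject only to open conditions. They can therefore be taken rational. Everything else is obtained from them, $\pi$ and $\log 64$ by algebraic operations, and so is computable. ∎

## 7 Discussion

The failure comes from a mismatch of two norms. The mean TD(λ) dynamics reduce the Euclidean error in the weights, whereas clipping reduces the Euclidean error in the predictions. Either can undo the progress of the other.

The remedy is simple. One can omit the projection, or move the weights to the nearest point whose predictions lie in the hypercube. When $\mathcal B\ge v_{\max}$, neither increases the error in the weights, and the usual convergence argument applies. Nothing here casts doubt on unprojected TD(λ). Indeed, its iterates are bounded with probability one, and the clipped algorithm agrees with it until the first clip. So, for fixed initial weights and learning rates, the probability of failure in Theorem N tends to zero as $\mathcal B$ grows, although it is positive for every $\mathcal B$.

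The examples are large and deliberately constructed, and we make no claim that they are typical. Undecidability has been proved for λ = 0 and specified initial weights. Whether one can decide convergence from *all* initial weights remains open.

Equation (2) is also a projected Robbins-Monro procedure of the simplest kind. Its drift is linear and stable, its constraint set is a cube, and its only possible limit is the correct one. Theorems N and U show that these properties neither guarantee convergence nor make it decidable, even when the solution lies at the centre of the cube.
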